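# Inferring User Preferences from Aggregate Measurements: A Short Proof of the Square-Root Ratio

Claude

*Autonomous unpublished manuscript*

A platform that records only the number of views of each article can still learn who is interested in a topic, because it decides who receives each article. Su and Lu [2020] quantified this. If a proportion $\epsilon$ of the users are interested, then any article-to-user ratio above $\sqrt{\epsilon(1-\epsilon)}$ lets message passing recover all preferences in the large-system limit. Each user receives $O(1)$ articles, and reconstruction takes linear time.

We give a short, self-contained proof of this theorem. The idea is to make both edge-degree distributions *flat*. Convergence then follows from two geometric sums. Since every user has degree at least three, one local estimate and a union bound show that all users are recovered simultaneously, with probability tending to 1.

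## 1. PROBLEM FORMULATION

There are $n$ users with independent preferences $p_i\in\{0,1\}$, where $\Pr\{p_i=1\}=\epsilon$. (Section 3.3 also treats a fixed preference vector.) Article $a$ goes to a set $I(a)$ of users, and we observe $r_a=\sum_{i\in I(a)}p_i$ for $a=1,\dots,m$. The task is to recover $p$ with a small ratio $\beta=m/n$.

### 1.1 The Push Algorithm

DEFINITION 1. **Random push graph.** *A degree distribution pair consists of polynomials $\lambda(x)=\sum_k\lambda_kx^{k-1}$ and $\rho(x)=\sum_k\rho_kx^{k-1}$, each with nonnegative coefficients summing to 1. Give each side $E=n/\int_0^1\lambda$ sockets. A fraction $\lambda_k$ of the user sockets belong to users of degree $k$, and a fraction $\rho_k$ of the article sockets belong to articles of degree $k$. Match the two sides uniformly at random, and let $I(a)$ be the set of users joined to $a$.*

This is the standard ensemble, and $\beta=\int_0^1\rho\big/\int_0^1\lambda$. Parallel edges, of which there are $O(1)$ in expectation, count as a single push. Our coefficients are rational, so adding $O(1)$ simulated users makes all node counts integers.

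### 1.2 The Reconstruction Algorithm

We use the Counter Braids rule [Lu et al. 2008] with messages clipped to the binary range. Start from $\nu_{i\to a}(0)=0$. For $t\ge1$, let

$$
\mu_{a\to i}(t)=\Big[\,r_a-\sum_{j\in I(a)\setminus\{i\}}\nu_{j\to a}(t-1)\Big]_0^1,
\qquad
\nu_{i\to a}(t)=\begin{cases}\min_{b\ne a}\mu_{b\to i}(t),&t\text{ odd},\\ \max_{b\ne a}\mu_{b\to i}(t),&t\text{ even}.\end{cases}
$$

Here $[z]_0^1=\min(1,\max(0,z))$, and $b$ ranges over the articles of $i$. An empty minimum is 1 and an empty maximum is 0. The estimate $\hat p_i(t)$ is the same minimum or maximum, taken over all articles of $i$.

Let $\beta^*$ be the infimum of the ratios of pairs for which this algorithm recovers the whole vector $p$ with probability tending to 1 as $n\to\infty$.

## 2. CONTRIBUTIONS

The main result of Su and Lu is the following bound, together with the achievability theorem that implies it. We state the latter with our degree distributions.

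THEOREM 1. **Optimal Ratio.** *For every $\epsilon\in[0,1]$, we have $\beta^*\le\sqrt{\epsilon(1-\epsilon)}$.*

THEOREM 2. **Achievability.** *Let $\epsilon\in[0,1]$ and $\sigma=\sqrt{\epsilon(1-\epsilon)}$. For an integer $M\ge4$, put $N=\lfloor\sigma M\rfloor+1$ and*

$$
\lambda(x)=\frac{x^2+x^3+\dots+x^{N+1}}{N},\qquad
\rho(x)=\frac{1+x+\dots+x^{M-1}}{M}. \tag{1}
$$

*The ratio of this pair tends to $\sigma$ as $M\to\infty$. For each fixed $M$, with probability at least $1-(\log n)^{O(1)}/n$, all $n$ estimates are correct after $\log_2\log_2n+O(1)$ iterations. Each user receives at most $N+2$ articles, and the total work is $O(n)$. The implied constants depend only on $M$ and $\epsilon$.*

Section 3 proves both theorems. As a supplement, Section 4 derives the phase transition for a slight modification of (1). Unlike Theorem 2, this statement concerns proportions of users, with $n\to\infty$ taken before $t\to\infty$.

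THEOREM 3. **Phase Transition.** *Let $\epsilon_0\in(0,\frac12]$. There is a sequence of pairs with ratio tending to $\sqrt{\epsilon_0(1-\epsilon_0)}$, each having a threshold $\epsilon^*\in[\epsilon_0,\frac12]$ with the following property. For $\epsilon\in[0,\frac12]$ and fixed $t\ge1$, the proportion of users with $\hat p_i(2t)<\hat p_i(2t+1)$ converges in probability to a constant $P_t$, and:*

*(i) if $\epsilon\le\epsilon^*$, then $P_t\downarrow0$;*

*(ii) if $\epsilon>\epsilon^*$, then $\inf_tP_t>0$.*

### Comparison to Earlier Proofs

We have worked from Su and Lu's extended abstract, which prints neither the update rule nor the proofs, and have not seen the text of the journal version. Section 1.2 is our reading of their binary counterpart of Counter Braids. The comparison below is with the established argument to which their notation and references point.

That argument comes from erasure coding [Luby et al. 2001; Shokrollahi 1999; Richardson and Urbanke 2008]. To recover every user, it proceeds as follows.

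1. Choose $\rho$, expand $1-\rho^{-1}(1-x)$ as a power series with nonnegative coefficients, truncate and normalize it, and estimate the resulting rate.
2. Use density evolution and concentration to show that few errors remain.
3. Remove the last errors by an expansion argument.
4. Modify or expurgate the graph to deal with nodes of degree two.

The last step matters here, since no algorithm can distinguish two users with opposite preferences who receive the same two articles. A recent preprint [arXiv:2612.39978] constructs capacity-approaching erasure ensembles without degree-two variables, still by exact matching, truncation and coefficient estimates.

In our proof, Lemma 1 and a quotient of harmonic numbers replace step 1. Lemma 2 and a union bound replace steps 2–4, retaining only the elementary recursion on a tree. No outside theorem on codes or random graphs is used. The price is in the constants: a ratio $(1+\delta)\sigma$ needs degrees exponential in $1/\delta$, whereas the classical pairs need only polynomial degrees. The statement of Su and Lu makes no claim about this dependence.

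Several ideas are borrowed:

- The tree recursion is the And-Or analysis of Luby et al. [1998].
- Obtaining a square root by combining two alternating iterations comes from the work on Counter Braids and from Su and Lu.
- The pair (1) is a bounded-degree relative of the geometric, self-matched distributions of Pfister and Sason [2007].
- Lentmaier et al. [2005] used doubly exponential convergence to bound block error probabilities.
- Lemma 2 is a form of the familiar fact that small neighborhoods in a sparse random graph rarely contain two cycles.

Our contribution is the choice (1), its inequality, and the short proof they permit.

## 3. PROOF OF ACHIEVABILITY

### 3.1 Wrong Messages

Call a message to or from user $i$, or an estimate of $p_i$, *wrong* if it differs from $p_i$. Before clipping, $\mu_{a\to i}(t)$ equals

$$
p_i+\sum_{j\in I(a)\setminus\{i\}}\big(p_j-\nu_{j\to a}(t-1)\big).
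$$

By induction, messages and estimates are upper bounds at odd times and lower bounds at even times. In particular, the terms of this sum never cancel.

Call $i$ *vulnerable* at time $t$ if $p_i=1$ and $t$ is even, or if $p_i=0$ and $t$ is odd. This has probability $\pi_t$, equal to $\epsilon$ for even $t$ and $1-\epsilon$ for odd $t$. Call the edge $(i,a)$ *blocked* at time $t\ge1$ if $\nu_{j\to a}(t-1)$ is wrong for some $j\in I(a)\setminus\{i\}$. At time 0, every edge counts as blocked. The update rule now reads:

> **(W)** At time $t$, the message $\mu_{a\to i}$ is wrong exactly when $i$ is vulnerable and $(i,a)$ is blocked. Hence $\nu_{i\to a}$ is wrong exactly when $i$ is vulnerable and all its other edges are blocked, and $\hat p_i$ is wrong exactly when $i$ is vulnerable and all its edges are blocked.

Consider an *ideal tree* with $2t$ levels hanging below an edge, starting with an article and alternating between articles and users. Articles have degree $k$ with probability $\rho_k$, and users have degree $k$ with probability $\lambda_k$. All degrees and preferences are independent. By (W), the top edge is blocked at time $t$ with probability $y_t$, where

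$$
y_0=1,\qquad x_t=\pi_t\,\lambda(y_t),\qquad y_{t+1}=1-\rho(1-x_t). \tag{2}
$$

Here $x_t$ is the probability that a user's message up the tree is wrong at time $t$.

### 3.2 Two Lemmas

LEMMA 1. **Two geometric sums.** *For the pair (1), let $x\in[0,1]$ and $y=1-\rho(1-x)$. Then $y\le Mx$ and $\lambda(y)\le (M/N)\,x$.*

*Proof.* Put $s=\rho(1-x)=1-y$, which is positive. Summing the two progressions in (1) gives

$$
Ns\,\lambda(y)=y^2(1-y^N),\qquad Msx=1-(1-x)^M. \tag{3}
$$

Also $s\ge(1-x)^M$, because $s$ is an average of lower powers of $1-x$. Therefore $Ns\,\lambda(y)\le y\le Msx$, which gives both claims. ∎

LEMMA 2. **Two probes.** *Suppose that in a pair $(\lambda,\rho)$ all user degrees are at least 3 and all degrees are at most $D$. Then, for every user $i$ and every $t\ge1$,*

$$
\Pr\{\hat p_i(t)\ne p_i\}\le\big(y_t+3D^{4t+1}/n\big)^2 .
$$

*Proof.* Reveal the matching and the preferences only as needed. To match a free socket, draw uniformly from all $E$ sockets on the other side, repeating until a free one appears. A node is *seen* if it is $i$ or an endpoint of a revealed edge.

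A *probe* matches a free socket of $i$, then the other sockets of the article reached, then the other sockets of the users reached, and so on for $2t$ levels. If the first draw for some socket belongs to a node already seen, the probe finishes that one match and *aborts*.

A probe makes at most $K=D^{2t}$ matches. During two probes at most $2K+1\le3K$ nodes are seen, and they own at most $3KD$ sockets. Since $E\ge n$, each of the two probes aborts with probability at most $3K^2D/n$, conditionally on everything revealed before it starts.

First draws are independent and uniform, so their owners have independent degrees with laws $(\rho_k)$ or $(\lambda_k)$. Unseen users have fresh preferences. Thus, conditionally on the past, a probe can be coupled with the ideal tree so that they agree unless the probe aborts.

A completed probe finds distinct nodes and all edges at its first $2t-1$ levels of nodes, none of them parallel. It therefore determines whether its starting edge is blocked at time $t$. Say that a probe *fails* if it aborts or finds that edge blocked. Its conditional probability of failure is at most $y_t+3K^2D/n$.

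The first probe uses at most two sockets of $i$: one at the start, and possibly one when it aborts. A third socket is therefore free for a second probe. By (W), $\hat p_i(t)$ can be wrong only if both probes fail. ∎

### 3.3 Proof of Theorems 1 and 2

*Ratio.* Write $H_k=1+\frac12+\dots+\frac1k=\ln k+O(1)$. For (1),

$$
\frac{\int_0^1\rho}{\int_0^1\lambda}=\frac NM\cdot\frac{H_M}{H_{N+2}-3/2}\longrightarrow\sigma .
$$

Indeed, if $\sigma>0$, the two factors tend to $\sigma$ and 1. If $\sigma=0$, the ratio is $3H_M/M$.

*Recovery.* Fix $M$. By (2) and Lemma 1, $x_{t+1}\le\pi_{t+1}(M/N)x_t$. Hence

$$
x_{t+2}\le(\sigma M/N)^2\,x_t .
$$

Since $N>\sigma M$, we get $x_t\to0$, and so $y_t\to0$. Choose $T$, independent of $n$, with $My_T\le\frac12$.

Lemma 1 and the bound $\lambda(y)\le y^2$ give $My_{t+1}\le M^2x_t\le(My_t)^2$. Thus $y_{T+k}\le2^{-2^k}$. At $t=T+\lceil\log_2\log_2n\rceil$ we have $y_t\le1/n$. Lemma 2 with $D=\max(M,N+2)$ and a union bound yield

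$$
\Pr\{\hat p_i(t)\ne p_i\text{ for some }i\}\le\frac{(1+3D^{4t+1})^2}{n}=\frac{(\log n)^{O(1)}}{n}.
$$

*Work.* Every user message that is wrong at time 2 is also wrong at time 0. By (W) and induction, the set of wrong messages can only shrink from time $t$ to time $t+2$, and the same holds for estimates. Store one array of messages for each parity, and recompute an entry only when one of its inputs changes. Each of the $O(n)$ entries changes at most once after it is first computed. Degrees are bounded, so the total work is $O(n)$.

This proves Theorem 2. Letting $M\to\infty$ gives Theorem 1. ∎

*Remark (fixed preferences).* Recovery with probability tending to 1 also holds for any fixed vector with $k=(\epsilon+o(1))n$ ones, provided degrees are assigned to users in a uniformly random order. The failure probability then depends on the vector only through $k$. Because $N>\sigma M$ is strict, the bound above is uniform over Bernoulli parameters near $\epsilon$. Apply it with parameter $k/n$ and condition on having exactly $k$ ones, an event of probability $\Omega(n^{-1/2})$. The failure probability is at most $(\log n)^{O(1)}/\sqrt n$.

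## 4. PROOF OF THE PHASE TRANSITION

Take the pair (1) with $\sigma=\sqrt{\epsilon_0(1-\epsilon_0)}$. Keep $\rho$, and replace $\lambda$ by

$$
\tilde\lambda(y)=\frac{2y+cN\lambda(y)}{2+cN},\qquad c=1-\frac2{M-1}.
$$

The ratio becomes

$$
\frac{2+cN}{M}\cdot\frac{H_M}{1+c\,(H_{N+2}-3/2)},
$$

which still tends to $\sigma$.

*A tangent bound.* Let $f(x)=\tilde\lambda(1-\rho(1-x))$ and $\kappa=f'(0)=(M-1)/(2+cN)$. We claim that

$$
f(x)<\kappa x\qquad(0<x\le1). \tag{4}
$$

Take $s$ and $y$ as in Lemma 1. The AM–GM inequality gives $s^2\ge(1-x)^{M-1}$. By (3), $Msx\ge1-(1-x)s^2$, which rearranges to $(M-1+y)x\ge y(2-y)/s$. Hence

$$
(M-1)x\ \ge\ \frac ys\cdot\frac{2-y}{1+y/(M-1)}\ \ge\ \frac ys\Big(2-y-\frac{2y}{M-1}\Big)\ =\ 2y+\frac{cy^2}{s}\ >\ 2y+cN\lambda(y).
$$

Dividing by $2+cN$ proves (4).

*The threshold.* Let $\epsilon^*$ be the largest $\epsilon\in[0,\frac12]$ with $\kappa^2\epsilon(1-\epsilon)\le1$. Since $N\le M-1$, we have $2+cN\ge N>\sigma M$. So $\kappa\sigma<1$ and $\epsilon^*\ge\epsilon_0$.

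For the new pair, recursion (2) gives $x_0=\epsilon$ and $x_{2t+2}=F(x_{2t})$, where

$$
F(x)=\epsilon f\big((1-\epsilon)f(x)\big)
$$

is continuous and nondecreasing.

- If $\epsilon\le\epsilon^*$, then (4) gives $F(x)<x$ on $(0,1]$. Thus $x_t\to0$ and $y_t\to0$.
- If $\epsilon^*<\epsilon\le\frac12$, then $F'(0)>1$, so $F(\delta)>\delta$ for some $\delta\in(0,\epsilon)$. Thus $x_{2t}\ge\delta$ and $y_{2t+1}\ge1-\rho(1-\delta)>0$ for all $t$.

*The proportion of unresolved users.* Fix $t$ and probe every socket of a user to depth $2(2t+1)$, as in Lemma 2. The probes agree with independent ideal trees except with probability $O(1/n)$. The estimates $\hat p_i(2t)$ and $\hat p_i(2t+1)$ differ exactly when one is wrong, and they cannot both be wrong. By (W), the expected proportion of users for which they differ tends to

$$
P_t=\sum_kL_k\big(\epsilon\,y_{2t}^k+(1-\epsilon)\,y_{2t+1}^k\big),
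$$

where $L_k$ is the fraction of users of degree $k$. Probing from two distinct users in the same way shows that the variance of the proportion is $O(1/n)$, which gives convergence in probability. By the monotonicity in Section 3.3, $P_t$ is nonincreasing. The two cases above now give (i) and (ii). ∎

The threshold argument uses only (4), and never compares the errors at two values of $\epsilon$. It therefore also applies to Shokrollahi's pairs, where $\rho_\alpha(x)=x^{1/\alpha}$ with $1/\alpha\ge2$ an integer, and $\lambda_\alpha^{(N)}$ is a normalized Taylor truncation of $1-(1-x)^\alpha$. For those pairs, (4) holds because the omitted coefficients are positive.

## 5. REFERENCES

arXiv:2612.39978. *Degree Scaling Near Capacity for Uncoupled LDPC Ensembles under Belief Propagation.* Preprint.

M. Lentmaier, D. V. Truhachev, K. Sh. Zigangirov, and D. J. Costello. 2005. An analysis of the block error probability performance of iterative decoding. *IEEE Trans. Inform. Theory* 51, 11.

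Y. Lu, A. Montanari, B. Prabhakar, S. Dharmapurikar, and A. Kabbani. 2008. Counter braids: a novel counter architecture for per-flow measurement. *ACM SIGMETRICS Performance Evaluation Review* 36, 1, 121–132.

M. Luby, M. Mitzenmacher, and A. Shokrollahi. 1998. Analysis of random processes via And-Or tree evaluation. In *Proc. ACM-SIAM SODA*.

M. Luby, M. Mitzenmacher, A. Shokrollahi, and D. Spielman. 2001. Efficient erasure correcting codes. *IEEE Trans. Inform. Theory* 47, 2, 569–584.

H. D. Pfister and I. Sason. 2007. Accumulate-repeat-accumulate codes: capacity-achieving ensembles of systematic codes for the erasure channel with bounded complexity. *IEEE Trans. Inform. Theory* 53, 6. Preprint: arXiv:cs/0512006.

T. Richardson and R. Urbanke. 2008. *Modern Coding Theory.* Cambridge University Press.

A. Shokrollahi. 1999. New sequences of linear time erasure codes approaching the channel capacity. In *Proc. AAECC-13*, LNCS 1719.

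D. Su and Y. Lu. 2020. Infer user preferences from aggregate measurements: a novel message passing algorithm for privacy attack. Extended abstract, *Performance 2020*. Journal version in *Performance Evaluation* (2021).
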